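\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Fluctuations in the friendship paradox for eigenvectors]{Gaussian Fluctuations in the Generalized Friendship Paradox for Eigenvectors}
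\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigen-friendship bias of a vertex is the average eigenvector centrality of its neighbours minus its own. Bhattacharya, Chakrabarty and Hazra found the limit of the empirical distribution of these biases in random graphs generated by a continuous graphon, for degrees of order $s\gg(\log n)^{\xi}$ with $\xi>4$. We prove a central limit theorem for this distribution, tested against $C^2$ functions with bounded derivatives. The graphon is assumed to have a degree function bounded away from zero and a simple principal eigenvalue $\rho$ with a positive eigenfunction. The scale is $(ns)^{-1/2}$ for equally spaced vertex types and a continuous graphon, and $n^{-1/2}$ for random types and a measurable graphon. The theorem holds whenever $s$ exceeds $\rho^{-1}\sqrt{2\log n/\log\log n}$ by a fixed factor larger than one. The constant is optimal: if $s\to\infty$ stays a fixed factor below this level, even the law of large numbers fails, unless the degree function is constant. We also compute the correction of order $1/s$ to the limit, assuming a $C^1$ graphon when the types are equally spaced.
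\end{abstract}

\keywords{Generalized friendship paradox, eigenvector centrality, graphons, sparse random graphs, central limit theorem, Efron--Stein inequality}
\subjclass[2020]{05C80, 60F05, 60B20}
\maketitle

\section{Introduction}

The friendship paradox of \citet{feld1991} says that, on average over a network, the neighbours of a vertex have at least as many neighbours as the vertex itself. When the degree is replaced by another attribute one speaks of a \emph{generalized friendship paradox} \citep{eom2014}, and the inequality may or may not survive. Centrality scores are natural attributes to try. \citet{higham2019} treated them when the friend is an endpoint of a random edge. \citet{hazra2026} treated a random neighbour of a random vertex and proved the paradox for several spectral centralities, eigenvector centrality among them. They named the distribution and the fluctuations of the vertex biases in random graphs as open questions.

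For degrees, the distribution of the biases in sparse random graphs was analysed by \citet{hdhp}. For eigenvector centrality it was found by \citet{bch2026}, whose paper is our starting point. They consider inhomogeneous Erd\H{o}s--R\'enyi graphs built from a continuous graphon. Their graphs are either dense with equally spaced vertex types, or have random types and degrees of order $s\gg(\log n)^\xi$ with $\xi>4$. Their main theorem is a law of large numbers: the empirical distribution $\mu_n^E$ of the biases converges weakly, in probability, to an explicit measure $\mu_\infty$. It gives no rate. Laws of large numbers for the centralities themselves are due to \citet{avella2020} and \citet{dasaratha2020}.

Fluctuations are known for several related quantities. For the extreme eigenvalues of kernel matrices and inhomogeneous random graphs, see \citet{kg2000}, \citet{cch2020} and \citet{ch2024}. \citet{dionigi2023} proved central limit theorems for the principal eigenvalue and for entries of the principal eigenvector of Chung--Lu graphs. In sparse graphon models with at least logarithmic degrees, \citet{ll2026} obtained central limit theorems for the degree distribution, and \citet{lilunde2026} for the mean of a spatial autoregression. These results do not cover $\mu_n^E$, which depends nonlinearly on the principal eigenvalue, all the degrees and all the eigenvector entries at once.

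Below logarithmic degree there is a further difficulty, because degrees no longer concentrate uniformly. \citet{ks2003} showed that the largest eigenvalue of an Erd\H{o}s--R\'enyi graph is asymptotically the larger of the mean degree and the square root of the maximum degree. The inhomogeneous case was studied by \citet{bbk2019}. In our setting the two competing quantities cross when $s$ is about
\begin{equation}\label{eq:sstar}
s_n^*=\frac1\rho\sqrt{\frac{2\log n}{\log\log n}},
\end{equation}
where $\rho$ is the principal eigenvalue of the graphon.

In this paper we keep the degree and spectral assumptions of \citet{bch2026} and prove a central limit theorem for $\mu_n^E$, with $C^2$ test functions, in the whole range $\liminf s/s_n^*>1$. We allow both of their models to be sparse, and for random types we do not require the graphon to be continuous. We also identify the deterministic correction of order $1/s$ to $\mu_\infty$, for which equally spaced types need a $C^1$ graphon. For random types this correction and the Gaussian fluctuation exchange roles at $s\asymp\sqrt n$. Finally, if $s\to\infty$ and $\limsup s/s_n^*<1$, then $\mu_n^E$ collapses to a point mass at zero.

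The proof computes the effect of inserting one edge or one vertex, in the spirit of the add-one costs of \citet{py2001}, and then applies the Efron--Stein inequality. \citet{lilunde2026} also combine vertex deletion with Efron--Stein, for an operator that contracts the supremum norm. No such contraction is available here. We use instead $\ell^p$ bounds on the reduced resolvent at the principal eigenvalue (Lemma~\ref{lem:moments}), which hold even when the graph has isolated vertices and vertices of degree of order $s^2$. They rest on a leave-one-out argument, a standard device in entrywise eigenvector analysis \citep{abbe2020}. The spectral gap comes from the regularization theorem of \citet{llv2017} and a decomposition of the kind used by \citet{ks2003}.

\section{Setup and Main Results}

\noindent\textbf{Eigen-friendship bias.}
Let $G$ be a graph on $[n]$ with adjacency matrix $A$ and degrees $d_i$. Let $r\ge0$ be an eigenvector for the largest eigenvalue of $A$, normalized by $\sum_ir_i^2=n$. If that eigenvalue is multiple, we take $r$ proportional to the projection of the all-ones vector on its eigenspace. Put
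\[
\Delta_i=\Big(\frac1{d_i}\sum_jA_{ij}r_j-r_i\Big)\ind_{\{d_i>0\}},\qquad
\mu_n^E=\frac1n\sum_{i=1}^n\delta_{\Delta_i}.
\]
We write $\mu(F)=\int F\,d\mu$. Test functions belong to
\[
\cF=\{F\in C^2(\R):F'\text{ and }F''\text{ are bounded}\}.
\]
The choice $F(x)=x$ gives the average bias $\Delta_{[n]}^E$.

Let $W:[0,1]^2\to[0,1]$ be symmetric and Borel measurable. Let $\varepsilon_n\in(0,1]$ converge to some $\varepsilon\in[0,1]$, and set $s=s_n=n\varepsilon_n$. Given types $x_1,\dots,x_n$, edges are present independently with probabilities $p_{ij}=\varepsilon_nW(x_i,x_j)\ind_{\{i\ne j\}}$.

\medskip\noindent
\textbf{Model A:} $x_i=i/n$, and $W$ is continuous.

\noindent
\textbf{Model B:} the $x_i$ are independent and uniform on $[0,1]$.

\medskip
In \citet{bch2026}, Model A has $\varepsilon_n=1$. Their Model B has a continuous $W$ and sorted types; sorting does not affect $\mu_n^E$. Let $Tf(x)=\int_0^1W(x,y)f(y)\,dy$ and $K=T1$. The first three assumptions below are theirs, and the fourth replaces their sparsity condition.

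\medskip\noindent
\textbf{Assumption A1.} $K(x)\ge\kappa>0$ for all $x$.\\
\textbf{Assumption A2.} The largest eigenvalue $\rho$ of the compact operator $T$ on $L^2[0,1]$ is simple.\\
\textbf{Assumption A3.} Its eigenfunction $\phi$ is positive, and $\int\phi^2=1$.\\
\textbf{Assumption A4.} $\liminf s_n/s_n^*>1$, with $s_n^*$ as in \eqref{eq:sstar}. Equivalently, $\liminf\rho^2s^2\log s/\log n>1$.

\medskip
Let $U$ be uniform on $[0,1]$. The limit $\mu_\infty$ is the law of $h(U)$, where $h=(\rho/K-1)\phi$. To describe the fluctuations, fix $F\in\cF$ and define
\[
a=F'(h)\Big(\frac\rho K-1\Big),\qquad c=-F'(h)\frac{\rho\phi}{K^2},\qquad
\alpha=\int a\phi,\qquad \beta=\int F'(h)\frac\phi K .
\]
By A2 there is a unique $u$ with
\begin{equation}\label{eq:u}
(\rho-T)u=a-\alpha\phi,\qquad\int u\phi=0.
\end{equation}
Put $v=u+\beta\phi$. We use the versions of $\phi$ and $u$ for which $T\phi=\rho\phi$ and \eqref{eq:u} hold at every point. All these functions are then bounded, and in Model A they are continuous. The effects of one edge and of one vertex will turn out to be
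\begin{align*}
g(x,y)&=v(x)\phi(y)+v(y)\phi(x)+c(x)+c(y),\\
\psi&=F(h)+\phi\,Tv+Tc+\tfrac\alpha2(1-\phi^2).
\end{align*}
Note that
\begin{equation}\label{eq:cancel}
\int\phi\,Tv=\rho\beta=-\int Tc,\qquad\text{and hence}\qquad\int\psi=\mu_\infty(F).
\end{equation}
Write $V=W(1-\varepsilon W)$. In Model A set
\[
\Gamma_n=\sqrt{ns},\qquad L_n(F)=\frac1{\sqrt{ns}}\sum_{i<j}(A_{ij}-p_{ij})g(x_i,x_j),\qquad\sigma^2(F)=\frac12\iint Vg^2,
\]
and in Model B set
\[
\Gamma_n=\sqrt n,\qquad L_n(F)=\frac1{\sqrt n}\sum_{i}\big(\psi(x_i)-\mu_\infty(F)\big),\qquad\sigma^2(F)=\Var\psi(U).
\]
In both models $L_n$ is linear in $F$, and $L_n(F)\Rightarrow\mathrm N(0,\sigma^2(F))$ by Lindeberg's theorem. The variance is allowed to be zero.

\begin{theorem}[\textbf{Central limit theorem for the bias distribution}]\label{thm:clt}
Consider Model A or Model B under A1--A4. Let $F\in\cF$, and let $m_n(F)$ be a median of $\mu_n^E(F)$. Then $m_n(F)\to\mu_\infty(F)$, and
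\begin{equation}\label{eq:clt}
\Gamma_n\big(\mu_n^E(F)-m_n(F)\big)=L_n(F)+o_p(1)\ \Rightarrow\ \mathrm N(0,\sigma^2(F)).
\end{equation}
If $s_n/s_n^*\to\infty$, then \eqref{eq:clt} also holds with the mean in place of the median and with an error tending to zero in $L^2$. In that case $\Gamma_n(\mu_n^E-\E\mu_n^E)$ converges in law in the Sobolev space $H^{-3}(\R)$ to the centred Gaussian element with variance form $\sigma^2$.
\end{theorem}

In particular $\mu_n^E\Rightarrow\mu_\infty$ in probability. Since $\varepsilon_n$ can always be made to converge along a subsequence, this contains Theorem 2.1 of \citet{bch2026}.

To locate the centre $m_n(F)$, put
\[
\ell(x,y)=\Big(\frac1{K(x)}-\frac1\rho\Big)\phi(y)-\frac{\rho\phi(x)}{K(x)^2}
\]
and
\begin{equation}\label{eq:B}
\begin{split}
B(F)=\iint V(x,y)\bigg[&\frac{v(y)\phi(y)}\rho-\frac{\alpha\phi(y)^2}{2\rho^2}
+F'(h(x))\Big(\frac{\rho\phi(x)}{K(x)^3}-\frac{\phi(y)}{K(x)^2}\Big)\\
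&+\frac12F''(h(x))\,\ell(x,y)^2\bigg]dx\,dy.
\end{split}
\end{equation}
In Model A let $e_n=1/s$ and
\[
B_0(F)=\frac{\psi(1)-\psi(0)}2-\frac12\int_0^1W(x,x)g(x,x)\,dx.
\]
In Model B let $e_n=1/s+n^{-1/2}$ and $B_0(F)=0$.

\begin{theorem}[\textbf{First correction to the limit}]\label{thm:centre}
Assume A1--A4, and in Model A assume also that $W\in C^1([0,1]^2)$. For every $F\in\cF$,
\[
m_n(F)=\mu_\infty(F)+\frac{B(F)}s+\frac{B_0(F)}n+o(e_n).
\]
Consequently:
\begin{enumerate}
\item In Model A, $s\big(\mu_n^E(F)-\mu_\infty(F)\big)\Rightarrow\mathrm N\big(B(F)+\varepsilon B_0(F),\ \varepsilon\sigma^2(F)\big)$.
\item In Model B, if $\sqrt n/s\to t\in[0,\infty)$, then $\sqrt n\big(\mu_n^E(F)-\mu_\infty(F)\big)\Rightarrow\mathrm N\big(tB(F),\sigma^2(F)\big)$.
\item In Model B, if $s=o(\sqrt n)$, then $s\big(\mu_n^E(F)-\mu_\infty(F)\big)\overset p\to B(F)$.
\end{enumerate}
\end{theorem}

The next statement shows that the constant in A4 cannot be lowered, because $\mu_\infty\ne\delta_0$ unless $K$ is almost everywhere constant.

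\begin{proposition}[\textbf{Collapse below the threshold}]\label{prop:below}
Consider either model under A1--A3. If $s_n\to\infty$ and $\limsup s_n/s_n^*<1$, then $\mu_n^E\Rightarrow\delta_0$ in probability.
\end{proposition}

The work in the two theorems lies in the following two claims.

\medskip\noindent
\textbf{Part 1:} There are constants $m_n'$ such that $\Gamma_n(\mu_n^E(F)-m_n')-L_n(F)\overset p\to0$.

\medskip\noindent
\textbf{Part 2:} Under the hypotheses of Theorem~\ref{thm:centre},
\[
\mu_n^E(F)=\mu_\infty(F)+\frac{B(F)}s+\frac{B_0(F)}n+\frac{L_n(F)}{\Gamma_n}+o_p(e_n).
\]
For small $s$ the error in Part 2 is far larger than $1/\Gamma_n$, so Part 1 needs a separate argument.

\section{Proofs}

We proceed in five steps.
\begin{enumerate}
\item We compare the mean adjacency matrix with $T$, and show that a cap on the degrees forces a spectral gap (Lemmas~\ref{lem:mean} and~\ref{lem:gap}).
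\item We bound the eigenvector and the reduced resolvent in every $\ell^p$, $p<\infty$, and deduce that the sample versions of $v$ and $c$ converge (Lemmas~\ref{lem:moments} and~\ref{lem:conv}).
\item We compute the effect of inserting an edge or a vertex (Lemma~\ref{lem:insert}).
\item We prove \textbf{Part 1} by the Efron--Stein inequality.
\item We prove \textbf{Part 2} by a second order expansion.
\end{enumerate}

\noindent\textbf{Notation.}
Throughout, $n$ is large and constants $C$ do not depend on $n$. An event is \emph{negligible} if its probability is $O(n^{-m})$ for every $m$. For vectors, $y\cdot z$ and $|y|_2$ are the Euclidean product and norm, while
\[
\ip yz=\frac1n\,y\cdot z,\qquad\|y\|_p^p=\frac1n\sum_i|y_i|^p.
\]
Other operations on vectors are entrywise. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order. Put
\[
M=A/s,\qquad\bar M=(p_{ij}/s),\qquad N=M-\bar M,\qquad\lambda=\lambda_1(M),\qquad k_i=\max(d_i,1)/s.
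\]
If $G$ has an edge, then $r$ vanishes at isolated vertices, so $\Delta=(\lambda/k-1)r$ at every vertex. Thus
\[
S:=n\mu_n^E(F)=\sum_i\Phi(\lambda,k_i,r_i),\qquad\text{where }\Phi(\lambda,k,r)=F\big((\lambda/k-1)r\big).
\]
A function $f$ on $[0,1]$ is \emph{admissible} if it is continuous (Model A) or bounded and Borel (Model B). For such $f$ write
\[
\hat f=(f(x_i))_{i\le n},\qquad\bar\Xi_f=\bar M\hat f-\widehat{Tf},\qquad\Xi_f=M\hat f-\widehat{Tf}=N\hat f+\bar\Xi_f.
\]

We use three standard estimates; see \citet{blm2013} for the probabilistic ones. First, a sum $X$ of independent indicators satisfies
\begin{equation}\label{eq:chernoff}
\Pp(X\ge t)\le(e\,\E X/t)^t.
\end{equation}
Second, let $sb_1,\dots,sb_n$ be independent indicators with means at most $\varepsilon_n$. For fixed $y\ge0$ and $p\ge2$, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\E(b\cdot y)^p\le C_p\big(\|y\|_1^p+s^{1-p}\|y\|_p^p\big).
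\end{equation}
Third, let $Q$ be a symmetric matrix with $\lambda_2(Q)\le t-\gamma$, where $\gamma>0$, and let $w$ be a top eigenvector with $|w|_2=1$. Expansion in an eigenbasis gives the Davis--Kahan bound
\begin{equation}\label{eq:dk}
\big|y-|y|_2w\big|_2\le\sqrt2\,\gamma^{-1}|(Q-t)y|_2\qquad\text{whenever }y\cdot w\ge0.
\end{equation}

Let $\rho_2\in[0,\rho)$ be the top of the spectrum of $T$ on $\phi^\perp$. The first lemma needs only $s\to\infty$ in place of A4.

\begin{lemma}\label{lem:mean}
Let $f$ be admissible and $\eta>0$. Outside a negligible event depending only on the types,
\[
\|\bar\Xi_f\|_\infty+\Big|\ip{\hat f}1-\int f\Big|\le\eta,\qquad|\lambda_1(\bar M)-\rho|\le\eta,\qquad\lambda_2(\bar M)\le\rho_2+\eta.
\]
In Model B the first bound holds with $n^{-1/3}$ in place of $\eta$. Moreover, $\E\|N\hat f\|_p^p=O(s^{-p/2})$ for every $p\ge2$.
\end{lemma}

\begin{proof}
In Model A the first bound follows from uniform continuity. In Model B it follows from Hoeffding's inequality, applied to $(\bar\Xi_f)_i$ conditionally on $x_i$, and a union bound. The last assertion is Rosenthal's inequality for centred sums, given the types.

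For the eigenvalues, sort the types and let $W_n$ be the step kernel with values $n\bar M_{ij}$. Its operator has the same nonzero eigenvalues as $\bar M$. By Weyl's inequality it suffices to show that $\|W_n-W\|_{L^2}$ is small. This is clear in Model A. In Model B choose a continuous symmetric $W'$ with $\|W-W'\|_{L^2}\le\eta$, and form $W_n'$ in the same way. Outside a negligible event, the bounded differences inequality gives $\|W_n-W_n'\|_{L^2}\le2\eta$, and the Dvoretzky--Kiefer--Wolfowitz inequality gives $\|W_n'-W'\|_{L^2}\le\eta$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

From now until the proof of Proposition~\ref{prop:below} we assume A4. Fix $\tau\in(\rho_2,\rho)$ with $\liminf\tau^2s^2\log s/\log n>1$, and set
\[
\gamma=\frac{\rho-\tau}2,\qquad D=\lfloor\tau^2s^2\rfloor,\qquad\cD=\{\max_id_i\le D\},\qquad\pi_n=(es/D)^D.
\]
Since $\log(1/\pi_n)\sim\tau^2s^2\log s$, we get from \eqref{eq:chernoff} that
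\begin{equation}\label{eq:pi}
\Pp(d_i\ge D)\le\pi_n,\qquad ns\,\pi_n\to0.
\end{equation}
Thus $\Pp(\cD)\to1$. If $s/s_n^*\to\infty$, then $\cD^c$ is negligible.

\begin{lemma}\label{lem:gap}
There are $\eta_n\to0$ such that $\cD\setminus\cG$ is negligible, where
\[
\cG=\cD\cap\big\{|\lambda-\rho|+\|r-\hat\phi\|_2\le\eta_n,\ \lambda_2(M)\le\tau+\eta_n\big\}.
\]
\end{lemma}

\begin{proof}
We use Theorem 2.1 of \citet{llv2017}, which reads as follows. Consider a graph with independent edges, and let $\bar d=n\max p_{ij}$ and $t\ge1$. With probability at least $1-n^{-t}$, every matrix $A'$ obtained by reducing the weights of edges incident to a set of at most $10n/\bar d$ vertices satisfies
\begin{equation}\label{eq:llv}
\|A'-\E A\|_\op\le Ct^{3/2}\big(\sqrt{\bar d}+\sqrt{d'}\big).
\end{equation}
Here $d'$ is the maximum degree of $A'$ and $C$ is an absolute constant.

Fix $t\ge1$ and a small $\eta>0$. By a diagonal argument it suffices to prove the required bounds on $\cD$, with $C\eta$ in place of $\eta_n$, outside an event of probability $O(n^{-t})$. Condition on types that satisfy Lemma~\ref{lem:mean} for $f=1$ and $f=\phi$. Let $\zeta>0$ be small, and let $\cH$ be the set of vertices of degree greater than $\zeta s^2$, which we call hubs. Write $A=A'+A''$, where $A''$ consists of the edges that meet a hub.

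If $s\ge\log n$, then by \eqref{eq:chernoff} there are no hubs, outside a negligible event. If $s<\log n$, we claim that for a large constant $m=m(t,\zeta)$ the following hold with probability $1-O(n^{-t})$:
\begin{enumerate}
\item[(i)] there are at most $n/s^3$ hubs;
\item[(ii)] no two vertices have $m$ common neighbours;
\item[(iii)] no ball of radius two contains $m$ hubs.
\end{enumerate}
If (i) fails, some set of $j=\lceil n/s^3\rceil$ vertices meets at least $j\zeta s^2/2$ edges. This has probability at most $(es^3)^j(2e/(\zeta s))^{j\zeta s^2/2}\le e^{-j}$. Property (ii) fails with probability at most $n^2(s^2/n)^m$. If (iii) fails, $G$ contains a tree on at most $2m+1$ vertices, $m$ of which have at least $\zeta s^2-2m$ neighbours outside the tree. For a given tree these $m$ events are independent of each other and of the tree edges. Each has probability at most $\exp(-\frac\zeta2s^2\log s)\le n^{-\zeta/2}$, by \eqref{eq:chernoff}, A4 and $\rho\le1$. So (iii) fails with probability at most $C_mns^{2m}n^{-m\zeta/2}$, and the claim follows.

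Let $A_1$ be the $\cH\times\cH^c$ block of $A$. On $\cD$, properties (ii) and (iii) bound the row sums of $A_1A_1^{\mathsf T}$ by $D+m^2$, and those of the $\cH\times\cH$ block of $A$ by $m$. Hence, in both ranges of $s$,
\[
\|A''/s\|_\op\le\tau+o(1).
\]
By \eqref{eq:llv} with $\bar d\le s$ and $d'\le\zeta s^2$, we can choose $\zeta$ so that $\|A'/s-\bar M\|_\op\le\eta$.

The set $\cN$ of hubs and their neighbours has size at most $(D+1)n/s^3=o(n)$. The entries of $\bar M$ are at most $1/n$, so setting its rows and columns in $\cN$ to zero changes it by $o(1)$ in operator norm. Call the resulting matrix $\bar M^\circ$. Then $M$ is within $\eta+o(1)$ of $\bar M^\circ+A''/s$, and these two summands act on disjoint sets of coordinates. Weyl's inequality gives $|\lambda-\rho|\le3\eta$ and $\lambda_2(M)\le\tau+3\eta$.

Finally, $\|A''\hat\phi/s\|_2\le C\|\hat\phi\ind_{\cN}\|_2=o(1)$, so $\|(M-\rho)\hat\phi\|_2\le3\eta$. By Lemma~\ref{lem:mean} for $f=\phi^2$ we may also assume $|\|\hat\phi\|_2-1|\le\eta$. Now \eqref{eq:dk} gives $\|r-\hat\phi\|_2\le C\eta$.
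\end{proof}

On $\cG$ let $R$ be the reduced resolvent: $Rr=0$, and $R=(\lambda-M)^{-1}$ on $r^\perp$. Then $\|R\|_\op\le1/\gamma$.

For a random vector $y$ we write $y=O_*(t_n)$ if
\[
\E\big[\|y\|_p^p;\cG\big]^{1/p}=O(t_n)\quad\text{for every }p<\infty,
\]
and we define $o_*(t_n)$ likewise. Scalars are treated as constant vectors. By H\"older's inequality these bounds multiply, and they pass from $y$ to each norm $\|y\|_p$. If $y=O_*(1)$ and $\ind_{\cG}\ip{|y|\wedge1}1\to0$ in probability, then $y=o_*(1)$ by uniform integrability. Lemma~\ref{lem:mean} gives $\Xi_f=o_*(1)$ for admissible $f$.

\begin{lemma}\label{lem:moments}
Let $J=\{i:d_i<\kappa s/2\}$ and $q=1+1/k$. Then
\[
\ind_J=O_*(s^{-2}),\qquad q=O_*(1),\qquad r=O_*(1).
\]
If $y$ is any random vector with $y=O_*(t_n)$, then $Ry=O_*(t_n)$. The same holds for $o_*$.
\end{lemma}

\begin{proof}
Outside a negligible set of types, every degree has conditional mean at least $3\kappa s/4$. Chernoff's lower tail bound then shows that $\max_i\Pp(i\in J)$ decays faster than any power of $s$. Since $q\le1+2/\kappa+s\ind_J$, the first two assertions follow.

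\emph{A positive supersolution.} Fix a small $\eta>0$ and put $\rho'=\rho+2\eta$. For $I\subset[n]$ let $M_I$ be the corresponding principal submatrix. Define $w^I=(\rho'-M_I)^{-1}1$ if $\lambda_1(M_I)\le\rho+\eta$, and $w^I=0$ otherwise. The Neumann series shows that $w^I\ge0$, and the operator norm bound gives $\sum_jw_j^I\le n/\eta$. If $\lambda_1(M_I)\le\rho+\eta$, then the same is true for $I\setminus\{i\}$, and the Schur complement formula gives
\[
w_i^I=\big((\rho'-M_I)^{-1}\big)_{ii}\Big(1+\sum_{j\in I\setminus\{i\}}M_{ij}w_j^{I\setminus\{i\}}\Big)
\le\frac1\eta\Big(1+\sum_{j\in I\setminus\{i\}}M_{ij}w_j^{I\setminus\{i\}}\Big).
\]
Otherwise this upper bound on $w_i^I$ is trivial. Given the types, $w^{I\setminus\{i\}}$ is independent of the edges at $i$. By \eqref{eq:ros}, the finite number $\mathfrak m_p=\max_{I}\max_{i\in I}\E(w_i^I)^p$ therefore satisfies
\[
\mathfrak m_p\le C_{p,\eta}\big(1+s^{1-p}\mathfrak m_p\big),\qquad p\ge2.
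\]
As $s\to\infty$, it is bounded. Hence $w=\rho'w^{[n]}$ is $O_*(1)$. On $\cG$ it satisfies $w\ge1$ and $Mw\le\rho'w$.

\emph{Interpolation.} Work on $\cG$ and fix $p\ge2$. The matrix $Q=\frac12(\mathrm{Id}+M/\lambda)$ has nonnegative entries and spectrum in $[0,1]$. On $r^\perp$ its norm is at most $\vartheta=1-\gamma/4$. With $\varkappa=(\rho+2\eta)/(\rho-\eta)$ we have $Q^j1\le Q^jw\le\varkappa^jw$. Jensen's inequality in each row gives
\[
|Q^jy|^{2p}\le(Q^j1)^{2p-1}\,Q^j|y|^{2p}.
\]
Average over the vertices, and use Cauchy--Schwarz, $\|Q\|_\op=1$ and $w\ge1$. This yields
\[
\|Q^jy\|_{2p}\le\varkappa^j\|w\|_{4p}\|y\|_{4p}.
\]
For $y\perp r$ it follows that
\[
\|Q^jy\|_p^p\le\|Q^jy\|_2\,\|Q^jy\|_{2p}^{p-1}\le(\vartheta\varkappa^{p-1})^j\big(\|w\|_{4p}\|y\|_{4p}\big)^p.
\]
Choose $\eta=\eta(p)$ so that $\vartheta\varkappa^{p-1}<1$. Since $Ry=(2\lambda)^{-1}\sum_{j\ge0}Q^jy$, we obtain
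\begin{equation}\label{eq:Rp}
\|Ry\|_p\le C_p\|w\|_{4p}\|y\|_{4p}\qquad\text{for all }y\perp r.
\end{equation}

Apply this to $y=(\lambda-M)\hat\phi=O_*(1)$, for which $Ry=\hat\phi-\ip{\hat\phi}rr$. As $\ip{\hat\phi}r\ge1/2$ on $\cG$, we get $r=O_*(1)$. For general $y$, apply \eqref{eq:Rp} to $y-\ip yrr$.
\end{proof}

We next define the sample versions of $a,c,\alpha,\beta,v$. With derivatives evaluated at $(\lambda,k_i,r_i)$, put
\[
a_n=\partial_r\Phi,\qquad c_n=\partial_k\Phi,\qquad\alpha_n=\ip{a_n}r,\qquad\beta_n=\ip{\partial_\lambda\Phi}1,\qquad v_n=Ra_n+\beta_nr.
\]

\begin{lemma}\label{lem:conv}
Each of $r-\hat\phi$, $\Delta-\hat h$, $a_n-\hat a$, $c_n-\hat c$, $\alpha_n-\alpha$, $\beta_n-\beta$ and $v_n-\hat v$ is $o_*(1)$.
\end{lemma}

\begin{proof}
By the preceding lemmas, $\lambda-\rho$, $k-\hat K$ and $r-\hat\phi$ are $o_*(1)$. The vector $\Delta$ and the first derivatives of $\Phi$ are continuous functions of $(\lambda,k,r)$ on $\{k>0\}$, and they are bounded by $Cq^2(1+r)=O_*(1)$. Together with A1, this proves every assertion but the last. By \eqref{eq:u},
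\[
(\lambda-M)\hat u=\hat a-\alpha\hat\phi+o_*(1)=a_n-\alpha r+o_*(1).
\]
Applying $R$ and Lemma~\ref{lem:moments} gives $\hat u-\ip{\hat u}rr=Ra_n+o_*(1)$. Finally, $\ip{\hat u}r=\int u\phi+o_*(1)=o_*(1)$.
\end{proof}

We now enlarge $G$ to a graph $G^+$.

\medskip\noindent
\textbf{Model A.} Choose a uniform ordered pair $i\ne j$ independently of $G$, and insert the edge $ij$. With $\mathbf e_l$ the coordinate vectors, put $b=(\mathbf e_i+\mathbf e_j)/s$, $\omega=1/s$ and $\cG^+=\cG\cap\{A_{ij}=0\}$.

\smallskip\noindent
\textbf{Model B.} Insert a vertex $0$ with an independent uniform type $x_0$, joined independently to each $l\in[n]$ with probability $\varepsilon_nW(x_0,x_l)$. Put $b_l=A_{0l}/s$ and $\omega=1$. The graph $G^+$ follows Model B with parameters $(n+1,\varepsilon_n)$, so Lemma~\ref{lem:gap} applies to it with the same $\tau$. Let $\cG^+$ be the intersection of $\cG$ with the corresponding event for $G^+$.

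\medskip
A superscript $+$ refers to $G^+$, except that we keep the same $s$ in $M^+=A^+/s$ and in $k^+$.

\begin{lemma}\label{lem:insert}
With $O_*$ and $o_*$ taken on $\cG^+$,
\[
S^+-S=\begin{cases}s^{-1}g(x_i,x_j)+o_*(1/s)&\text{in Model A},\\ \psi(x_0)+o_*(1)&\text{in Model B}.\end{cases}
\]
\end{lemma}

\begin{proof}
We treat the two models together. If the vector $y$ is determined by $G$ and its types, then
\begin{equation}\label{eq:by}
y=O_*(t_n)\text{ on }\cG\quad\Longrightarrow\quad b\cdot|y|=O_*(\omega t_n),
\end{equation}
and likewise for $o_*$. In Model A this holds because $i$ and $j$ are uniform, and in Model B it follows from \eqref{eq:ros}. Since $b^2=b/s$, we get in particular $|b|_2^2=O_*(\omega/s)$.

\emph{Step 1: the change in the eigenvector.} Write $\lambda^+=\lambda+\theta$. On $\cG^+$ we have $\theta\ge0$, $\theta=o(1)$ uniformly, and $\lambda_2(M^+)\le\lambda-\gamma$. In Model A this uses $\|M^+-M\|_\op\le1/s$. Let $r+\delta$ be the restriction of $r^+$ to $[n]$. The eigenvalue equation and the normalization read
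\begin{equation}\label{eq:pert}
(\lambda+\theta-M)(r+\delta)=z,\qquad2\,r\cdot\delta+|\delta|_2^2=\nu,
\end{equation}
where
\[
\begin{aligned}
&z=(r_j^+\mathbf e_i+r_i^+\mathbf e_j)/s,&&\nu=0&&\text{in Model A},\\
&z=r_0^+b,&&\nu=1-(r_0^+)^2&&\text{in Model B}.
\end{aligned}
\]
Extend $r$ by zero to the new vertex, if there is one. Then $|(M^+-\lambda)r|_2\le b\cdot r=O_*(\omega)$. Also $|r^+|_2-|r|_2$ is zero in Model A and lies in $[0,1]$ in Model B. So \eqref{eq:dk} gives $|r^+-r|_2=O_*(\omega)$.

It follows that $|\delta|_2$, $\nu$ and $r\cdot\delta$ are $O_*(\omega)$, and that $0\le z\le Xb$ for a scalar $X=O_*(1)$. Taking the product of the first equation in \eqref{eq:pert} with $r$, and also applying $R$ to it, we find
\begin{equation}\label{eq:solve}
n\theta=r\cdot z-\theta\,r\cdot\delta,\qquad\delta=Rz+\delta',\qquad\delta'=-\theta R\delta+\frac{r\cdot\delta}n\,r.
\end{equation}
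Using $|z|_2\le X|b|_2$ and $s\le n$, we conclude that
\begin{equation}\label{eq:sizes}
\theta=O_*(\omega/n),\qquad|\delta'|_2=O_*(\omega/\sqrt n),\qquad|\delta|_2^2=O_*(\omega/s).
\end{equation}

\emph{Step 2: vertices of low degree.} The vector $y$ with entries $y_l=|\ind_JR\mathbf e_l|_2$ is determined by $G$. It satisfies $y\le1/\gamma$ and, since $R$ is symmetric, $\sum_ly_l^2\le\#J/\gamma^2$. Hence $\|y\|_p\le\|\ind_J\|_p/\gamma$ for $p\ge2$, and $y=O_*(s^{-2})$. By \eqref{eq:by},
\[
|\ind_JRz|_2\le X\,b\cdot y=O_*(\omega s^{-2}).
\]
Moreover $|\ind_J\delta'|_2\le\sqrt{\#J}\,|\delta'|_2=\|\ind_J\|_2\sqrt n\,|\delta'|_2=O_*(\omega s^{-2})$. Therefore
\begin{equation}\label{eq:qdelta}
|q\delta|_2^2\le C|\delta|_2^2+Cs^2|\ind_J\delta|_2^2=O_*(\omega/s).
\end{equation}

\emph{Step 3: Taylor expansion.} On $[n]$ we have $k^+-k=b\ind_{\{d>0\}}$. As $c_n$ vanishes at isolated vertices, $c_n\cdot(k^+-k)=c_n\cdot b$. Move linearly from $(\lambda,k,r)$ to $(\lambda^+,k^+,r+\delta)$ in unit time. Since $qb\le2$ and $\theta\le1$, the time derivatives of the bias satisfy, entrywise,
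\[
|\dot\Delta|\le C\big(q|\delta|+q^2r(\theta+b)\big),\qquad
|\ddot\Delta|\le C\big(q^2(\theta+b)|\delta|+q^3r(\theta+b)^2\big).
\]
The remainders in the first order Taylor expansions of $\Phi$ thus add up to at most
\[
C|q\delta|_2^2+C\sum_lq_l^4(1+r_l)^2(\theta^2+b_l/s)=O_*(\omega/s),
\]
by \eqref{eq:by}, \eqref{eq:sizes} and \eqref{eq:qdelta}. The linear terms add up to $a_n\cdot\delta+n\theta\beta_n+c_n\cdot b$. By \eqref{eq:solve},
\[
a_n\cdot\delta+n\theta\beta_n=v_n\cdot z+\alpha_n\,r\cdot\delta-\theta\,v_n\cdot\delta.
\]
Here $|\theta\,v_n\cdot\delta|\le\theta\sqrt n\,\|v_n\|_2|\delta|_2=o_*(\omega)$, and $r\cdot\delta=\nu/2+O_*(\omega/s)$. Hence
\begin{equation}\label{eq:old}
\sum_{l=1}^n\big(F(\Delta_l^+)-F(\Delta_l)\big)=v_n\cdot z+c_n\cdot b+\tfrac12\alpha_n\nu+o_*(\omega).
\end{equation}

\emph{Step 4: identification.} By Lemma~\ref{lem:conv} and \eqref{eq:by}, we may replace $v_n,c_n,\alpha_n$ by $\hat v,\hat c,\alpha$ in \eqref{eq:old}. In Model A we have $r_i^+=r_i+O_*(1/s)=\phi(x_i)+o_*(1)$, and similarly for $j$. This gives the claim.

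In Model B, for admissible $f$ and given $x_0$, the quantity $b\cdot\hat f$ is a sum of independent terms with total mean $Tf(x_0)$ and total variance $O(1/s)$. It is also $O_*(1)$, so it equals $Tf(x_0)+o_*(1)$. As $|b\cdot\delta|\le|b|_2|\delta|_2=o_*(1)$, we get
\[
r_0^+=\frac{b\cdot(r+\delta)}{\lambda^+}=\phi(x_0)+o_*(1).
\]
So the right side of \eqref{eq:old} is $\psi(x_0)-F(h(x_0))+o_*(1)$. Finally, $k_0^+=K(x_0)+o_*(1)$, and $1/k_0^+=O_*(1)$ by Chernoff's bound. The new vertex therefore contributes $F(\Delta_0^+)=F(h(x_0))+o_*(1)$.
\end{proof}

Near the threshold, $\Pp(\cD^c)$ may be only a small negative power of $n$. This is too large to be discarded in a variance estimate. The next proof avoids the problem by paying only for the probability that a single insertion leads out of $\cD$.

\begin{lemma}[Proof of \textbf{Part 1}]\label{lem:part1}
Part 1 holds under A1--A4. If $s/s_n^*\to\infty$, then
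\[
\Var\big(\Gamma_n\mu_n^E(F)-L_n(F)\big)\to0.
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=\max(-1,\min(t,1))$.

In Model A put $Y=\sqrt{s/n}\,S-L_n(F)$, let $m$ be a median of $Y$, and set $Z=\chi(Y-m)\ind_\cD$. Zero is a median of $Z$. So $\Var Z\to0$ will imply that $Z$, and hence $Y-m$, tends to zero in probability, which is Part 1. The Efron--Stein inequality gives
\[
\Var Z\le\sum_{l<l'}p_{ll'}\,\E\big[(Z(G+ll')-Z(G))^2;A_{ll'}=0\big]\le ns\,\E\big[(Z^+-Z)^2;A_{ij}=0\big].
\]
Off $\cD$, both $Z$ and $Z^+$ vanish. By \eqref{eq:pi}, the probability that $\cD$ holds but $\max d^+>D$ is at most $2\pi_n$. On the rest, outside a negligible event, Lemma~\ref{lem:insert} gives
\[
|Z^+-Z|\le|Y^+-Y|=o_*\big((ns)^{-1/2}\big).
\]
Thus $\Var Z\le8ns\pi_n+o(1)\to0$.

In Model B we may prove the claim for $G^+$, because shifting the index $n$ by one does not affect A4. Put
\[
Y^+=\frac{S^+-\sum_{l=0}^n\psi(x_l)}{\sqrt{n+1}},\qquad Y=\frac{S-\sum_{l=1}^n\psi(x_l)}{\sqrt{n+1}}.
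\]
Let $m$ be a median of $Y^+$, and set $Z^+=\chi(Y^+-m)\ind_{\{\max d^+\le D\}}$ and $Z=\chi(Y-m)\ind_\cD$. Generate the edges from independent uniform variables. Group the randomness into independent blocks, where block $l$ consists of $x_l$ and the variables of the pairs $l'l$ with $l'<l$. The Efron--Stein inequality says that $\Var Z^+\le\sum_l\E(Z^+-Z_l)^2$ for any square integrable $Z_l$ not depending on block $l$. Let $Z_l$ be $Z$ evaluated on $G^+$ with vertex $l$ deleted. By exchangeability,
\[
\Var Z^+\le(n+1)\,\E(Z^+-Z)^2.
\]
If $\cD$ holds but $\max d^+>D$, then the new vertex has degree above $D$ or is joined to a vertex of degree $D$ in $G$. This has probability at most $(1+s)\pi_n$. The event $\{\max d^+\le D\}\setminus\cG^+$ is negligible, and on $\cG^+$ Lemma~\ref{lem:insert} gives $Y^+-Y=o_*(n^{-1/2})$. Hence $\Var Z^+\to0$, and we conclude as before.

If $s/s_n^*\to\infty$, then $\cG^c$ is negligible, as is its analogue for $G^+$ in Model B. Since $|\Delta_l|\le\sqrt n$, the variables $Y$ and $Y^+$ are bounded by a power of $n$. The same argument then applies to them directly, without $\chi$ or the indicators.
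\end{proof}

\begin{lemma}[Proof of \textbf{Part 2}]\label{lem:part2}
Part 2 holds under the hypotheses of Theorem~\ref{thm:centre}.
\end{lemma}

\begin{proof}
Let $t_0=1/n$ in Model A and $t_0=n^{-1/3}$ in Model B. Put $t_1=s^{-1/2}+t_0$ and $t_2=s^{-1}+t_0$. Then
\[
t_1^2=O(t_2),\qquad t_1^2=O(e_n),\qquad t_1t_2=o(e_n).
\]
In Model B the last relation uses $t_0s^{-1/2}\le n^{-1/12}e_n$. In Model A the functions $K,\phi,F'(h),a,c,u,v$ are now $C^1$. For $f\in C^1$ in Model A, and for admissible $f$ in Model B, both $\bar\Xi_f$ and $\ip{\hat f}1-\int f$ are $O_*(t_0)$. Consequently $\Xi_f=O_*(t_1)$.

In this proof the increments are measured from the limit:
\[
\theta=\lambda-\rho,\qquad\delta=r-\hat\phi,\qquad b=k-\hat K=\Xi_1+O_*(s^{-3}).
\]
The last error term comes from the isolated vertices, which lie in $J$.

\emph{Step 1: the size of the increments.} We have $(\lambda-M)\hat\phi=\theta\hat\phi-\Xi_\phi$. Pairing with $r$ gives
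\begin{equation}\label{eq:theta}
\theta\ip r{\hat\phi}=\ip r{\Xi_\phi}=\ip{\hat\phi}{\Xi_\phi}+\ip\delta{\Xi_\phi},
\end{equation}
so $\theta=O_*(t_1)$. Applying $R$ instead gives $\hat\phi-\ip{\hat\phi}rr=O_*(t_1)$. Taking norms shows that $\ip{\hat\phi}r=1+O_*(t_1)$, and therefore $\delta=O_*(t_1)$. The second moment of $\ip{\hat\phi}{N\hat\phi}$ is $O(1/(ns))$, so \eqref{eq:theta} now yields $\theta=O_p(t_2)$.

Let $\delta_0=N\hat\phi/\rho$. We claim that
\begin{equation}\label{eq:delta0}
\|\delta-\delta_0\|_2=O_p(t_2).
\end{equation}
Given the types, the $N_{ij}$ with $i<j$ are independent and centred, with variances at most $1/(ns)$. Hence $\E\|\bar MN\hat\phi\|_2^2=O(1/(ns))$. Also,
\[
(N^2\hat\phi)_i=\phi(x_i)\sum_jN_{ij}^2+\sum_j\sum_{l\ne i}N_{ij}N_{jl}\phi(x_l).
\]
Here $\sum_jN_{ij}^2\le(d_i+s)/s^2$, and the terms of the double sum are orthogonal. So $\E\|N^2\hat\phi\|_2^2=O(s^{-2})$, and $\|M\delta_0\|_2=O_p(1/s)$. The vector $y=\hat\phi+\delta_0$ satisfies $(M-\rho)y=\bar\Xi_\phi+M\delta_0$ and $\|y\|_2=1+O_p(t_2)$. Moreover $\ip yr\to1$ in probability. Thus \eqref{eq:dk} gives \eqref{eq:delta0}.

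\emph{Step 2: Taylor expansion.} On the segment from $(\rho,\hat K,\hat\phi)$ to $(\lambda,k,r)$, the Hessian of $\Phi$ is bounded by $Cq^4(1+r)^2=O_*(1)$. As $F''$ is continuous, its oscillation along the segment is $o_*(1)$. The second order expansion of $\mu_n^E(F)$ therefore has remainder $o_p(t_1^2)$. The quadratic terms containing $\theta$ are $O_p(t_1t_2)$. In the other quadratic terms we may replace $\delta$ by $\delta_0$, and $b$ by $b_0=N1$, at a cost $O_p(t_1t_2)$. This gives
\begin{equation}\label{eq:taylor}
\mu_n^E(F)=\ip{F(\hat h)}1+\ip{\hat a}\delta+\beta\theta+\ip{\hat c}{\Xi_1}+\Omega_n+o_p(e_n),
\end{equation}
where
\[
\Omega_n=\Big\langle F'(\hat h),\ \frac{\rho\hat\phi\,b_0^2}{\hat K^3}-\frac{\rho\,b_0\delta_0}{\hat K^2}\Big\rangle
+\frac12\Big\langle F''(\hat h),\ \Big[\Big(\frac\rho{\hat K}-1\Big)\delta_0-\frac{\rho\hat\phi\,b_0}{\hat K^2}\Big]^2\Big\rangle.
\]

\emph{Step 3: the linear terms.} We have the exact identities
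\[
\hat a=(\rho-M)\hat u+\Xi_u+\alpha\hat\phi,\qquad(\rho-M)\delta=\Xi_\phi-\theta r,\qquad2\ip{\hat\phi}\delta=1-\|\hat\phi\|_2^2-\|\delta\|_2^2.
\]
Both $\theta\ip{\hat u}r$ and $\theta(1-\ip r{\hat\phi})$ are $O_p(t_1t_2)$. Combining the identities with \eqref{eq:theta}, we get
\[
\ip{\hat a}\delta+\beta\theta=\ip{\hat v}{\Xi_\phi}+\ip{\Xi_v}\delta+\frac\alpha2\big(1-\|\hat\phi\|_2^2-\|\delta\|_2^2\big)+o_p(e_n).
\]
Insert this in \eqref{eq:taylor}, split each $\Xi_f$ as $N\hat f+\bar\Xi_f$, and use \eqref{eq:delta0}. The result is
\begin{equation}\label{eq:three}
\mu_n^E(F)=\Lambda_n+\frac1{ns}\sum_{i<j}(A_{ij}-p_{ij})g(x_i,x_j)
+\Big[\ip{N\hat v}{\delta_0}-\frac\alpha2\|\delta_0\|_2^2+\Omega_n\Big]+o_p(e_n),
\end{equation}
where
\[
\Lambda_n=\ip{F(\hat h)}1+\frac\alpha2\big(1-\|\hat\phi\|_2^2\big)+\ip{\hat v}{\bar\Xi_\phi}+\ip{\hat c}{\bar\Xi_1}.
\]

\emph{Step 4: the quadratic terms.} For admissible $f_0,f_1,f_2$,
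\begin{equation}\label{eq:quad}
\frac1n\sum_is\,f_0(x_i)(N\hat f_1)_i(N\hat f_2)_i\ \overset p\to\ \iint f_0(x)V(x,y)f_1(y)f_2(y)\,dx\,dy.
\end{equation}
Indeed, the conditional mean of the left side given the types converges to the right side. Conditionally on the types, the summands have bounded second moments. For $i\ne j$, deleting the terms that contain $A_{ij}$ makes summands $i$ and $j$ independent, and changes each by $O(s^{-1/2})$ in $L^2$. The conditional variance is thus $O(n^{-1}+s^{-1/2})$, which proves \eqref{eq:quad}. Comparing term by term with \eqref{eq:B}, we see that the bracket in \eqref{eq:three} is $B(F)/s+o_p(1/s)$.

\emph{Step 5: the types.} In Model B,
\[
\ip{\hat f_1}{\bar\Xi_{f_2}}=\frac1{n^2}\sum_{i\ne j}f_1(x_i)\big[W(x_i,x_j)f_2(x_j)-Tf_2(x_i)\big]+O(1/n).
\]
The summand is bounded and has mean zero in $x_j$. Its Hoeffding decomposition gives
\[
\ip{\hat f_1}{\bar\Xi_{f_2}}=\frac1n\sum_j(f_2\,Tf_1)(x_j)-\int f_2\,Tf_1+O_p(1/n).
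\]
By \eqref{eq:cancel}, $\Lambda_n=\ip{\hat\psi}1+O_p(1/n)$, and $\ip{\hat\psi}1=\mu_\infty(F)+L_n(F)/\Gamma_n$. The sum over edges in \eqref{eq:three} is $O_p((ns)^{-1/2})=o_p(e_n)$. This proves Part 2 for Model B.

In Model A the sum over edges equals $L_n(F)/\Gamma_n$. For $f\in C^1$,
\[
\ip{\hat f}1=\int f+\frac{f(1)-f(0)}{2n}+o(1/n),
\]
uniformly over families with equicontinuous derivatives. Apply this to $W(x_i,\cdot)f_2$ and subtract the missing diagonal term, to obtain
\[
n\ip{\hat f_1}{\bar\Xi_{f_2}}\to\frac{(f_2\,Tf_1)(1)-(f_2\,Tf_1)(0)}2-\int W(x,x)f_1(x)f_2(x)\,dx.
\]
Since $g(x,x)=2v(x)\phi(x)+2c(x)$, it follows that $\Lambda_n=\mu_\infty(F)+B_0(F)/n+o(1/n)$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:clt}}]
Since $\Pp(\cG)\to1$, Lemmas~\ref{lem:mean} and~\ref{lem:conv} give $\mu_n^E(F)\to\mu_\infty(F)$ in probability. Hence $m_n(F)\to\mu_\infty(F)$. By Part 1, $\Gamma_n(\mu_n^E(F)-m_n')\Rightarrow\mathrm N(0,\sigma^2(F))$. Zero is the only median of this limit, so $\Gamma_n(m_n(F)-m_n')\to0$, and \eqref{eq:clt} follows.

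Suppose that $s/s_n^*\to\infty$, and put $\mathcal R_n=\Gamma_n(\mu_n^E-\E\mu_n^E)-L_n$. By Lemma~\ref{lem:part1}, $\mathcal R_n(F)\to0$ in $L^2$ for each $F\in\cF$. With the norm $|F(0)|+\|F'\|_\infty+\|F''\|_\infty$, the space $\cF$ is complete, and each $\mathcal R_n$ is a bounded linear map from $\cF$ to $L^2(\Pp)$. The uniform boundedness principle gives $\E|\mathcal R_n(e^{\mathrm it\cdot})|^2\le C(1+t^2)^2$. By dominated convergence,
\[
\E\|\mathcal R_n\|_{H^{-3}}^2=\int_\R\frac{\E|\mathcal R_n(e^{\mathrm it\cdot})|^2}{(1+t^2)^3}\,dt\to0.
\]
The random distributions $L_n$ are supported in a fixed compact interval containing the range of $h$, and $\E|L_n(e^{\mathrm it\cdot})|^2\le C(1+t^2)$. Thus $\E\|L_n\|_{H^{-2}}^2$ is bounded, and $(L_n)$ is tight in $H^{-3}$ by Rellich's theorem. The convergence of $L_n(F)$ for every $F\in C_c^\infty(\R)$ identifies the limit.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:centre}}]
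As $1/\Gamma_n\le e_n$, comparing Part 2 with \eqref{eq:clt} gives the expansion of $m_n(F)$. The three limits follow from Part 2 and the asymptotic normality of $L_n(F)$. In Model A one uses $s/n\to\varepsilon$ and $s/\Gamma_n\to\sqrt\varepsilon$.
\end{proof}

\begin{proof}[Proof of \textbf{Proposition~\ref{prop:below}}]
Choose $\tau'>\rho$ with $\limsup(\tau's)^2\log s/\log n<1$, and let $D'=\lceil(\tau's)^2\rceil$. Let $I$ consist of the first $\lfloor\kappa n/4\rfloor$ vertices. Given the types, the numbers of edges from the vertices of $I$ to $I^c$ are independent. By Lemma~\ref{lem:mean} we may assume that each has mean at least $\kappa s/2$. Each then equals $D'$ with probability at least
\[
(1-\varepsilon_n)^n\,\frac{(\kappa s/2-D'\varepsilon_n)^{D'}}{D'!}=\exp\big(-(1+o(1))(\tau's)^2\log s\big)\ge n^{-1+\eta}
\]
for some $\eta>0$. So with probability tending to one $G$ contains a star with $D'$ edges, and then $\lambda\ge\tau'$.

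By Lemma~\ref{lem:mean}, $(\lambda-\rho)\ip r{\hat\phi}=\ip r{\Xi_\phi}=o_p(1)$. Since $\lambda/(\lambda-\rho)\le\tau'/(\tau'-\rho)$, we get $\ip{\lambda r}{\hat\phi}=o_p(1)$. Now $r\ge0$ and $\phi>0$. Hence, for each $t>0$, the fraction of vertices with $\lambda r_i>t$ tends to zero in probability. The same is true of the fraction with $k_i<\kappa/2$. At all other vertices, $|\Delta_i|\le(\lambda/k_i+1)r_i\le(2/\kappa+1/\rho)t$. As $t$ is arbitrary, the proposition follows.
\end{proof}

\begin{remark}
The results above do not cover the critical case $s_n/s_n^*\to1$, or fluctuations for indicator test functions. When $\sigma^2(F)=0$, Theorem~\ref{thm:clt} says only that the fluctuations are of smaller order than $1/\Gamma_n$.
\end{remark}

\section{Illustrative Examples}

\subsection{Constant degree function}
Suppose that $K\equiv\rho$ and that A1--A4 hold. Then $\phi=1$, $h=0$ and $\mu_\infty=\delta_0$, so the law of large numbers shows no bias. We find $a=u=0$, $v=-c=F'(0)/\rho$ and $\ell=-1/\rho$. Hence $g=0$, $\psi$ is constant, $\sigma^2(F)=B_0(F)=0$, and
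\[
B(F)=\frac{F'(0)+\frac12F''(0)}{\rho^2}\iint V.
\]
In Model A with $W\in C^1$, and in Model B with $s=o(\sqrt n)$, Theorem~\ref{thm:centre} gives
\[
s\,\Delta_{[n]}^E\overset p\to\rho^{-2}\iint V.
\]
When $\varepsilon=0$ the limit is $1/\rho$. The average bias is then asymptotic to the reciprocal of the mean degree.

\subsection{Rank one graphon}
Let $W(x,y)=\rho\phi(x)\phi(y)$ with $\phi$ bounded away from zero, and take $F(x)=x$. Write $I_j=\int\phi^j$. Then $K=\rho I_1\phi$, $h=1/I_1-\phi$, and
\[
\alpha=\frac1{I_1}-I_1,\qquad v=\frac1\rho\Big(\frac1{I_1\phi}-1+I_1\phi\Big),\qquad c=-\frac1{\rho I_1^2\phi}.
\]
In Model B this gives
\[
\sigma^2(F)=(1+I_1^{-2})^2\,\Var\big(\tfrac12I_1\phi(U)^2-\phi(U)\big),
\]
which is positive as soon as the law of $\phi(U)$ has at least three points in its support. In Model A, $g$ is a nonzero Laurent polynomial in $\phi(x)$ and $\phi(y)$, so $\sigma^2(F)>0$ for every nonconstant continuous $\phi$. If $\varepsilon=0$, then \eqref{eq:B} reduces to
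\[
B(F)=\frac{I_3\,(3I_1^2-1)}{2\rho}.
\]
So in Model B, under A4 and with $\varepsilon=0$ and $I_1^2\ne1/3$, the variable $\sqrt n\,(\Delta_{[n]}^E-1/I_1+I_1)$ has a centred normal limit if and only if $s/\sqrt n\to\infty$.

\subsection{Two-block graphon}
Let $W$ be constant on the products of two blocks of lengths $t$ and $1-t$, where $0<t<1$, and positive between the blocks. Then A1--A3 hold. Although $W$ need not be continuous, both theorems apply to Model B under A4.

Suppose that the two values of $K$ differ. Since $\int K\phi=\rho\int\phi$, the eigenvalue $\rho$ lies strictly between them. Thus $h$ takes two values $h_1,h_2$ of opposite signs. If $F'(h_1)=F'(h_2)=0$, then $\psi=F(h)$ and
\[
\sigma^2(F)=t(1-t)\big(F(h_1)-F(h_2)\big)^2.
\]
This is the fluctuation of the masses of the two atoms of $\mu_\infty$. For general $F$, the remaining terms of $\psi$ account for the fluctuation of their positions.

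\end{document}
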